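# On the Existence of Local Minimax Points: A Random-Landscape Approach

Claude

*Autonomous unpublished manuscript*

## Abstract

Algorithms for nonconvex-nonconcave minimax optimization, such as Follow-the-Ridge (FR), are built to converge to local minimax points and to nothing else. These points can fail to exist, and we ask whether such failure is exceptional or typical. We answer this for the standard model of a high-dimensional nonconvex landscape, a normalized Gaussian random polynomial of degree $d$ (the spherical spin glass). Suppose the leader has $n$ variables and the follower has $m$. For every $d\ge 9$, existence has a sharp threshold at
$$m=\frac{n^2\log n}{6\Sigma_d},\qquad \Sigma_d=\frac12\log(d-1)-\frac{d-2}{d}.$$
With a smaller follower there is, with high probability, no local minimax point at all. With a larger follower there are exponentially many, and we compute the exponent. All of them are stable for FR. For large $n$, none is a local Nash equilibrium, and none is stable for gradient descent-ascent unless the ratio of learning rates is at least of order $n$.

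## 1 Introduction

In the sequential game
$$\min_{\mathbf x\in\mathbb R^n}\max_{\mathbf y\in\mathbb R^m} f(\mathbf x,\mathbf y),$$
a leader picks $\mathbf x$ and a follower answers with $\mathbf y$. Without convexity or concavity, the usual target is a *local minimax* point (Jin et al., 2020). Wang, Zhang and Ba (2020) argued that this notion suits adversarial training better than local Nash equilibrium, which ignores the order of play and may not exist. They introduced Follow-the-Ridge (FR), whose nondegenerate stable fixed points are precisely the local minimax points. Later work obtained such exactness from first-order information (Chen et al., 2026). It also obtained convergence from arbitrary nonstationary starts in nondegenerate games, provided a solution exists (Hu and Simchi-Levi, 2026).

This program rests on two premises. The first is that large nonconvex-nonconcave games have local minimax points. The second is that these points really differ from local Nash equilibria and from the stable points of gradient descent-ascent (GDA). Outside concave-like settings, the mathematical evidence on both consists mainly of small examples. For minimization, questions about typical behaviour have long been studied on random landscapes (Auffinger et al., 2013; Choromanska et al., 2015). We test both premises on the same landscapes. Our contributions are as follows.

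- We prove that local minimax points appear only when the follower has order $n^2\log n$ variables, and we find the exact constant (Theorem 1). For players of comparable size, the probability that even one exists is at most $e^{-c(n+m)^2}$.
- Above the threshold we determine the typical number of local minimax points, not only its expectation.
- We prove that above the threshold *every* local minimax point is out of reach of GDA at bounded learning-rate ratio, and is not a local Nash equilibrium, once $n$ is large (Theorem 2).
- We trace the threshold to a new repulsion estimate for a growing number of eigenvalues at the edge of a Gaussian matrix (Proposition 1).

## 2 Preliminaries

Throughout, $N=n+m$, and eigenvalues are listed in decreasing order. Positive constants $c,C$ do not depend on $n$ or $m$. "With high probability" means with probability tending to one.

### 2.1 Minimax optimization

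Let $\mathbf H_{\mathbf{xx}},\mathbf H_{\mathbf{xy}},\mathbf H_{\mathbf{yx}},\mathbf H_{\mathbf{yy}}$ be the blocks of $\nabla^2f$. Every local minimax point is stationary. A stationary point at which $\nabla^2f$ and $\mathbf H_{\mathbf{yy}}$ are invertible is a local minimax point if and only if
$$\mathbf H_{\mathbf{yy}}\prec0,\qquad \mathbf S:=\mathbf H_{\mathbf{xx}}-\mathbf H_{\mathbf{xy}}\mathbf H_{\mathbf{yy}}^{-1}\mathbf H_{\mathbf{yx}}\succ0\tag{1}$$
(Jin et al., 2020). In our model all stationary points are almost surely of this kind, so (1) can serve as the definition. A local Nash equilibrium must also have $\mathbf H_{\mathbf{xx}}\succeq0$.

### 2.2 Stability of game dynamics

A fixed point is *stable* if the Jacobian of the update has spectral radius at most one, and *strictly stable* if the radius is less than one. With learning rates $\eta_{\mathbf x}$ and $\eta_{\mathbf y}=\tau\eta_{\mathbf x}$, the Jacobian of GDA is
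$$I-\eta_{\mathbf x}\operatorname{diag}(I,-\tau I)\nabla^2f .$$
FR adds $\eta_{\mathbf x}\mathbf H_{\mathbf{yy}}^{-1}\mathbf H_{\mathbf{yx}}\nabla_{\mathbf x}f$ to the follower's step. Its fixed points are the stationary points, and its Jacobian there has the eigenvalues of $I-\eta_{\mathbf x}\mathbf S$ and $I+\eta_{\mathbf y}\mathbf H_{\mathbf{yy}}$ (Wang et al., 2020). So at every ratio $\tau$, small learning rates make the points satisfying (1) strictly stable for FR. All other nondegenerate stationary points are unstable.

### 2.3 Random games

Fix $d\ge3$ and write $\mathbf z=(\mathbf x,\mathbf y)$. Let $P$ be the Kostlan polynomial, that is, the centered Gaussian polynomial with $\mathbb E P(\mathbf z)P(\mathbf z')=(1+\langle\mathbf z,\mathbf z'\rangle)^d$. Our payoff is its normalization to unit variance,
$$f(\mathbf z)=P(\mathbf z)\,(1+\|\mathbf z\|^2)^{-d/2}.$$
Equivalently, $f=F\circ\pi$. Here $\pi(\mathbf z)=(1,\mathbf z)/\sqrt{1+\|\mathbf z\|^2}$ is a diffeomorphism onto an open hemisphere $U\subset S^N$, and $F$ is the spherical $d$-spin glass, with covariance $\langle\sigma,\sigma'\rangle^d$.

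A GOE matrix is a symmetric matrix with density proportional to $e^{-\operatorname{tr}G^2/4}$. At each point of the sphere (Auffinger et al., 2013),
$$\nabla F\sim\mathcal N(0,dI),\qquad \operatorname{Hess}F=\sqrt{d(d-1)}\,A,\qquad A=G-\xi I,\qquad \xi=\sqrt{\tfrac d{d-1}}\,F,\tag{2}$$
where $G$ is an $N\times N$ GOE matrix and $\nabla F,G,\xi$ are independent. We write $\lambda_i,v_i$ for the eigenvalues and unit eigenvectors of $G$.

We study sequences of dimensions with $n\ge1$ and
$$m\to\infty,\qquad \frac{n^2\log n}{6m}\to\theta\in[0,\infty].\tag{3}$$

## 3 Why Local Minimax Points Are Rare

At $\sigma=\pi(\mathbf z)$, let $Y=D\pi(\{0\}\times\mathbb R^m)$ be the follower's tangent space. Let $X=Y^\perp$, with orthogonal projection $P_X$. Call a symmetric matrix *minimax* if it is negative definite on $Y$ and has $n$ positive eigenvalues. Inertia is additive over Schur complements, so at a stationary point (1) holds exactly when $A$ is minimax.

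Having the right index is therefore not enough. The Hessian must also be aligned with $Y$, and this constrains its spectrum.

**Lemma 1.** Let $A$ be symmetric and invertible.

(i) If $A$ is minimax and $Av=hv$ with $h>0$ and $\|v\|=1$, then $h\le3\|A\|\,\|P_Xv\|^2$.

(ii) If $A$ has exactly $n$ positive eigenvalues and $A^{-1}$ is positive definite on $X$, then $A$ is minimax.

*Proof.* (i) With $p=P_Xv$, we have $0\ge\langle v-p,A(v-p)\rangle=h-2h\|p\|^2+\langle p,Ap\rangle$.

(ii) The form $A$ is positive definite on the $n$-dimensional space $A^{-1}X$, whose $A$-orthogonal complement is $Y$. Apply Sylvester's law of inertia. ∎

Typically $\|A\|\asymp\sqrt N$ and $\|P_Xv\|^2\approx n/N$. Part (i) then squeezes the top $n$ eigenvalues of $G$ into a window of width about $n/\sqrt N$. The natural spread of the top $k$ eigenvalues is
$$\ell_k:=k^{2/3}N^{-1/6},$$
so for $k=n$ the window is too narrow by a factor $(n/N)^{1/3}$. The next result gives the price of such compression. Let $\bar s_k=\frac1k\sum_{i\le k}(\lambda_i-\lambda_k)$.

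**Proposition 1 (Repulsion at the edge).** Let $2\le k<N$, $0<t\le1$, $0<\delta\le\frac12$ and $k'=\lceil(1-\delta)k\rceil$. Then
$$\mathbb P(\bar s_k\le\delta t\ell_k)\le e^{52k^2}\,t^{k'(k'-1)/2}.$$

The matrix $G-\xi I$ is minimax for some $\xi$ exactly on the event $\mathcal L=\{\lambda_1(G|_Y)<\lambda_n(G)\}$, where $G|_Y$ is the compression of $G$ to $Y$. About $n^2/2$ pairs of eigenvalues each pay $(n/N)^{1/3}$, which suggests that $\mathcal L$ has probability about $(n/N)^{n^2/6}$. On the exponential scale this is correct.

**Proposition 2 (Cost of alignment).** Under (3), $\frac1N\log\mathbb P(\mathcal L)\to-\theta$. If $n/N$ has a limit in $(0,1)$, then $\mathbb P(\mathcal L)\le e^{-cN^2}$ for large $N$.

Both propositions are proved in Appendix B.

## 4 The Existence Threshold

Let $M$ be the number of local minimax points of $f$ in $\mathbb R^n\times\mathbb R^m$. The constant $\Sigma_d=\frac12\log(d-1)-\frac{d-2}d>0$ is the known growth rate of the expected number of local maxima of $F$ (Auffinger et al., 2013).

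**Theorem 1 (Sharp threshold).** Assume (3).

(a) For every $d\ge3$, $\frac1N\log\mathbb EM\to\Sigma_d-\theta$. Hence, if $\theta>\Sigma_d$, then with high probability $f$ has no local minimax point. If $n/N$ has a limit in $(0,1)$, then $\mathbb P(M\ge1)\le e^{-cN^2}$ for large $N$.

(b) For every $d\ge9$, if $\theta<\Sigma_d$, then $\frac1N\log M\to\Sigma_d-\theta$ in probability.

For example, at degree nine the threshold is $m\approx0.64\,n^2\log n$.

The proof is in Appendix C. Part (a) combines the Kac–Rice formula with Section 3. Part (b) is a second-moment argument. Its difficulty is that alignment is exponentially rare, so correlations between Hessians could concentrate the expectation on a few exceptional landscapes. We use hypercontractivity to bound the chance that two correlated Hessians both have compressed spectra. A convexity property of the two-point function then shows that this bound suffices all the way to the threshold.

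**Remark 1 (Nothing to converge to).** If $\theta>\Sigma_d$, then with high probability FR has no stable fixed point, whatever its learning rates. The same holds for any method whose stable points are local minimax. Reassigning coordinates between the players does not help, because (a) survives a union bound over all $\binom Nn$ assignments.

### 4.1 Local Nash equilibria and gradient descent-ascent

Wang et al. (2020) motivate FR with a quadratic game in which the local minimax point is a *maximum* for the leader and repels GDA. In high dimension this is the only kind of solution that occurs.

**Theorem 2.** Let $d\ge3$ and assume (3) with $\theta<\infty$. There is $c=c(d)>0$ such that, with high probability, the following hold at every local minimax point of $f$.

(a) $\mathbf H_{\mathbf{xx}}$ has at most $\Sigma_d$ nonnegative eigenvalues. In particular, $f$ has no local Nash equilibrium if $n>\Sigma_d$.

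(b) For all positive learning rates with $1+\tau\le cn$, the Jacobian of GDA has a real eigenvalue greater than one.

(c) $\|\mathbf H_{\mathbf{xx}}\|\,\|\mathbf H_{\mathbf{yy}}^{-1}\|\ge cn-1$.

For $d\le50$ we have $\Sigma_d<1$, so (a) says that $\mathbf H_{\mathbf{xx}}\prec0$. The instability in (b) is not caused by rotation, and it persists under extragradient, optimism and momentum of either sign. Part (c) shows that the matrix FR inverts is nearly singular at every solution. Appendix D contains the proofs.

### 4.2 Other landscapes

The proof of Theorem 1 uses only that $Y$ is a deterministic $m$-dimensional subspace at each point. The theorem therefore holds after any deterministic smooth change of variables on $\mathbb R^N$. Nonexistence also extends to other covariances.

**Proposition 3.** Replace $F$ by a mixed spin glass, whose covariance is a fixed polynomial in $\langle\sigma,\sigma'\rangle$ of degree at least two with nonnegative coefficients. Alternatively, let $f$ be the Gaussian process with kernel $e^{-\|\mathbf z-\mathbf z'\|^2/2}$ on an open ball of fixed radius. In either case there is $\theta_0<\infty$ such that, if (3) holds with $\theta>\theta_0$, then with high probability there is no local minimax point.

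## 5 Related Work

Jin et al. (2020) defined local minimax points. They gave an example with none, and proved existence under concavity-type conditions. Zhang et al. (2022) studied existence in quadratic games, and Farnia and Ozdaglar (2020) constructed GANs without Nash equilibria. On the algorithmic side, Fiez and Ratliff (2021) showed that a sufficiently large finite ratio $\tau$ stabilizes any point satisfying (1), and Li et al. (2022) related the worst-case ratio to the follower's condition number. Chae et al. (2024), Hu and Simchi-Levi (2026) and Chen et al. (2026) treat singular follower Hessians. These convergence guarantees concern solutions that are assumed to exist. Berard et al. (2020) observed that trained generators need not be at local minima of their loss, which agrees qualitatively with Theorem 2(a).

Counting stationary points through random matrices goes back to Fyodorov (2004) and Auffinger et al. (2013). The closest work on games is by Baskerville et al. (2022), who model a GAN by two interacting spin glasses. They study expected numbers of stationary points, sorted by loss and by the index of each player's own Hessian. Those indices do not determine the Schur condition (1). We know of no earlier existence threshold or count for local minimax points.

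Our second-moment argument follows the scheme of Subag (2017). The two-point covariance calculation and the function $\psi$ in Appendix C are his, specialized to the threshold energy. The treatment of an exponentially rare Hessian condition and the inequality in Lemma 4 are new here. Edge repulsion for neighbouring eigenvalues appears in Bourgade et al. (2014). Proposition 1 allows any number of eigenvalues, and its proof uses a loop equation, a standard device for log-gases (Johansson, 1998).

## 6 Conclusion

In an unstructured nonconvex-nonconcave game, local minimax points exist only if the follower is more than quadratically larger than the leader. When they exist, the distinctions that motivated FR apply to all of them. So if a game between players of similar size does have such solutions, the reason must be structure that our model lacks, such as concavity or weak coupling. We make no claim that neural network games follow this model.

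For $3\le d\le8$ we prove nonexistence and the expected count, but not existence with high probability. The critical case $\theta=\Sigma_d$ is open, as is whether a solution can be found efficiently above the threshold.

## References

- A. Auffinger, G. Ben Arous. Complexity of random smooth functions on the high-dimensional sphere. *Ann. Probab.*, 2013.
- A. Auffinger, G. Ben Arous, J. Černý. Random matrices and complexity of spin glasses. *Comm. Pure Appl. Math.*, 2013.
- J.-M. Azaïs, M. Wschebor. *Level Sets and Extrema of Random Processes and Fields*. Wiley, 2009.
- N. Baskerville, J. Keating, F. Mezzadri, J. Najnudel. A spin glass model for the loss surfaces of generative adversarial networks. *J. Stat. Phys.*, 2022.
- G. Ben Arous, A. Guionnet. Large deviations for Wigner's law and Voiculescu's non-commutative entropy. *Probab. Theory Related Fields*, 1997.
- H. Berard, G. Gidel, A. Almahairi, P. Vincent, S. Lacoste-Julien. A closer look at the optimization landscapes of generative adversarial networks. *ICLR*, 2020.
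- P. Bourgade, L. Erdős, H.-T. Yau. Edge universality of beta ensembles. *Comm. Math. Phys.*, 2014.
- H. Brascamp, E. Lieb. On extensions of the Brunn–Minkowski and Prékopa–Leindler theorems. *J. Funct. Anal.*, 1976.
- J. Chae, K. Kim, D. Kim. Two-timescale extragradient for finding local minimax points. *ICLR*, 2024.
- Y. Chen, K. Cui, J. Kim, W. Tang. First-order convergence to local minimax points. arXiv:2612.22308, 2026.
- A. Choromanska, M. Henaff, M. Mathieu, G. Ben Arous, Y. LeCun. The loss surfaces of multilayer networks. *AISTATS*, 2015.
- K. Davidson, S. Szarek. Local operator theory, random matrices and Banach spaces. *Handbook of the Geometry of Banach Spaces*, 2001.
- L. Erdős, H.-T. Yau, J. Yin. Rigidity of eigenvalues of generalized Wigner matrices. *Adv. Math.*, 2012.
- F. Farnia, A. Ozdaglar. Do GANs always have Nash equilibria? *ICML*, 2020.
- T. Fiez, L. Ratliff. Local convergence analysis of gradient descent ascent with finite timescale separation. *ICLR*, 2021.
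- Y. Fyodorov. Complexity of random energy landscapes, glass transition, and absolute value of the spectral determinant of random matrices. *Phys. Rev. Lett.*, 2004.
- H. Hu, D. Simchi-Levi. Beyond second-order stationarity: finding local minimax points with gradient and comparison oracles. arXiv:2611.38362, 2026.
- C. Jin, P. Netrapalli, M. Jordan. What is local optimality in nonconvex-nonconcave minimax optimization? *ICML*, 2020.
- K. Johansson. On fluctuations of eigenvalues of random Hermitian matrices. *Duke Math. J.*, 1998.
- H. Li, F. Farnia, S. Das, A. Jadbabaie. On convergence of gradient descent ascent: a tight local analysis. *ICML*, 2022.
- E. Meckes. *The Random Matrix Theory of the Classical Compact Groups*. Cambridge, 2019.
- E. Nelson. The free Markoff field. *J. Funct. Anal.*, 1973.
- E. Subag. The complexity of spherical $p$-spin models: a second moment approach. *Ann. Probab.*, 2017.
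- Y. Wang, G. Zhang, J. Ba. On solving minimax optimization locally: a Follow-the-Ridge approach. *ICLR*, 2020. arXiv:1910.07512.
- G. Zhang, P. Poupart, Y. Yu. Optimality and stability in non-convex smooth games. *JMLR*, 2022.

## Appendix A: Standard Tools

Below, $K$ is an arbitrarily large constant and $C_K$ depends on it.

**(F1)** The ordered GOE eigenvalues have density proportional to $\prod_{i<j}(\lambda_i-\lambda_j)\,e^{-\sum_i\lambda_i^2/4}$. The eigenvectors can be taken to form an independent Haar rotation. Also $\mathbb E\lambda_1\le2\sqrt N$, and $\mathbb P(\|G\|>2\sqrt N+t)\le2e^{-t^2/4}$. For a standard Gaussian matrix $Z$ with $n$ columns and a fixed matrix $B$, the Chevet–Gordon inequality gives $\mathbb E\|BZ\|\le\|B\|_F+\sqrt n\|B\|$ (see Davidson and Szarek, 2001).

**(F2)** The empirical spectral measure of $G/\sqrt N$ leaves any fixed weak neighbourhood of the semicircle law $\mu_{\rm sc}$ with probability at most $e^{-cN^2}$ for large $N$ (Ben Arous and Guionnet, 1997). Moreover $\int\log|u-x|\,d\mu_{\rm sc}(x)\le u^2/4-1/2$, with equality for $|u|\le2$ (Subag, 2017, eq. (2.4)).

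**(F3)** Define $\gamma_j$ by $\mu_{\rm sc}([\gamma_j,2])=j/N$, so that $2-\gamma_j\asymp(j/N)^{2/3}$. With high probability, $|\lambda_j-\sqrt N\gamma_j|\le N^{-1/6+o(1)}\min(j,N+1-j)^{-1/3}$ for all $j$ (Erdős et al., 2012).

**(F4)** A function of a Haar rotation that is $L$-Lipschitz in Frobenius norm exceeds its mean by more than $C_KL$ with probability at most $e^{-KN}$ (Meckes, 2019, Ch. 5).

**(F5)** For a probability density $e^{-W}$ on a convex domain with $\nabla^2W\succ0$, we have $\operatorname{Var}\Phi\le\mathbb E\langle\nabla\Phi,(\nabla^2W)^{-1}\nabla\Phi\rangle$ (Brascamp and Lieb, 1976).

**(F6)** If jointly Gaussian vectors $\zeta,\zeta'$ have all canonical correlations at most $\rho$, then $\mathbb E[\chi(\zeta)\chi'(\zeta')]\le\|\chi\|_{1+\rho}\|\chi'\|_{1+\rho}$ for nonnegative $\chi,\chi'$ (Nelson, 1973).

We also use the weighted Kac–Rice formulas for points and for pairs (Azaïs and Wschebor, 2009, Ch. 6). They extend from continuous to Borel weights by a monotone class argument.

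Finally, (3) has two elementary consequences:
$$n=o(N)\ \Longrightarrow\ \frac{n^2\log(N/n)}{6N}\to\theta,\qquad\quad \theta<\infty\ \Longrightarrow\ n^2\log N=O(N).\tag{4}$$

## Appendix B: Proofs for Section 3

### B.1 Proof of Proposition 1

We will spread a compressed cluster out to width $\ell=\ell_k$. The Vandermonde factor grows, so the task is to bound the force exerted on the cluster by everything else.

Put $s_i=\lambda_i-\lambda_k$ for $i\le k$ and $g_j=\lambda_k-\lambda_j$ for $j>k$. Let
$$V(\lambda)=\sum_{j>k}\log(\lambda-\lambda_j)-\lambda^2/4 .$$
In the coordinates $(s,\lambda_k,\dots,\lambda_N)$, the density depends on $s$ through the factor $\Delta(s)\exp\sum_{i\le k}V(\lambda_k+s_i)$, where $\Delta(s)=\prod_{i<i'}(s_i-s_{i'})$. Fix $s$ with $\bar s_k\le\ell/2$. All expectations in this proof are conditional on $s$. Define
$$\Phi(a)=V'(\lambda_k+a)=\sum_{j>k}\frac1{a+g_j}-\frac{\lambda_k+a}2,\qquad \varphi(a)=\mathbb E\Phi(a),$$
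$$R(a,b)=\mathbb E\sum_{j>k}\frac1{(a+g_j)(b+g_j)}.$$
The density contains the factor $\prod_jg_j$, so $\varphi$ is finite and continuous on $[0,\infty)$. It is convex and strictly decreasing.

**Step 1: two identities.** The density vanishes on the boundary of the ordered chamber, so integration by parts produces no boundary terms. Integrating its derivative in $\lambda_k$, with $s$ and the lower eigenvalues fixed, gives
$$\sum_{i\le k}\varphi(s_i)=0.\tag{5}$$
Thus $\varphi(0)>0$, and $\varphi(\bar s_k)\le0$ by convexity. So $\varphi$ has a zero $a_*\in(0,\ell/2]$.

Next fix $a>0$, put $y=\lambda_k+a$, and integrate by parts against the vector field with components $p_j=(y-\lambda_j)^{-1}$, $j>k$. This gives
$$\mathbb E\Big[\sum_jp_j^2+\sum_{j<j'}\frac{p_j-p_{j'}}{\lambda_j-\lambda_{j'}}-\sum_{i\le k}\sum_j\frac{p_j}{s_i+g_j}-\frac12\sum_j\lambda_jp_j\Big]=0.$$
The difference quotient equals $p_jp_{j'}$, and $\lambda_jp_j=yp_j-1$. Completing the square yields
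$$\mathbb E\Phi(a)^2+R(a,a)-2\sum_{i\le k}R(a,s_i)=\tfrac14\mathbb E(\lambda_k+a)^2-(N-k).\tag{6}$$

**Step 2: the location of the cluster.** In the coordinates $(\lambda_k,g)$, the negative log-density is a sum of convex terms on a convex domain. These terms include $\frac14\sum_i(\lambda_k+s_i)^2$ and $-\sum_j\log g_j$. Its Hessian therefore dominates $\operatorname{diag}(k/2,\,(g_j^{-2})_{j})$, and (F5) gives
$$\operatorname{Var}\Phi(a)\le\frac1{2k}+\mathbb E\sum_j\frac{g_j^2}{(a+g_j)^4}\le1+R(a,a).$$
At $a=a_*$ the variance equals $\mathbb E\Phi(a_*)^2$. Also $R(a_*,a_*)\le R(a_*,s_k)$, because $s_k=0$. Hence (6) gives $\frac14\mathbb E(\lambda_k+a_*)^2\le N-k+1$.

By the triangle inequality in $L^2$, the right side of (6) at $a=\ell$ is at most
$$1+\ell\sqrt N+\ell^2/4\le3\ell\sqrt N=3(k/\ell)^2.\tag{7}$$

**Step 3: the force.** Let $u=-\varphi(\ell)>0$. Since $-\varphi$ is increasing and concave, and vanishes at $a_*\le\ell/2$,
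$$-\varphi(b)\le u(1+2b/\ell)\qquad\text{for all }b\ge0.\tag{8}$$
By (5) and (8), $\sum_i\varphi(s_i)_+=\sum_i\varphi(s_i)_-\le2ku$. Put $b_i=\min(s_i,a_*)$. Then
$$R(\ell,s_i)\le R(\ell,b_i)\le\frac{\varphi(b_i)-\varphi(\ell)}{\ell-b_i}\le\frac2\ell\big(\varphi(s_i)_++u\big).$$
So $\sum_iR(\ell,s_i)\le6ku/\ell$. Now (6) and (7) give $u^2\le12(k/\ell)u+3(k/\ell)^2$, whence $u\le13k/\ell$.

**Step 4: spreading.** Suppose $\bar s_k\le\delta t\ell$, and set
$$s_i'=s_i+(t^{-1}-1)\min(s_i,t\ell).$$
This map is injective and order preserving. It shrinks no gap, and its Jacobian is at least one. By Markov's inequality at least $k'$ of the $s_i$ are at most $t\ell$, so $\Delta(s')\ge t^{-k'(k'-1)/2}\Delta(s)$.

Let $\nu$ be the marginal density of $s$. We have $0\le s_i'-s_i\le\ell$, so Jensen's inequality and (8) give
$$\frac{\nu(s')}{\nu(s)}\ge\frac{\Delta(s')}{\Delta(s)}\exp\Big(\sum_i\int_{s_i}^{s_i'}\varphi\Big)\ge t^{-k'(k'-1)/2}e^{-4k\ell u}\ge t^{-k'(k'-1)/2}e^{-52k^2}.$$
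Integrate over $\{\bar s_k\le\delta t\ell\}$, whose image has probability at most one. ∎

### B.2 The upper bound in Proposition 2

We may assume $\theta>0$ and, passing to subsequences, that $n/N\to\alpha$.

**Case $\alpha=0$.** The quantity $\sum_{i\le n}\|P_Xv_i\|^2$ has mean $n^2/N$, and its square root is 1-Lipschitz in the eigenvectors. By (F1) and (F4), outside an event of probability $2e^{-KN}$,
$$\|G\|\le C_K\sqrt N,\qquad \sum_{i\le n}\|P_Xv_i\|^2\le2n^2/N+C_K.\tag{9}$$
If $A=G-\xi I$ is minimax, then $\lambda_{n+1}<\xi<\lambda_n$, so $\|A\|\le2\|G\|$. Lemma 1(i) and (9) then give
$$n\bar s_n\le\sum_{i\le n}(\lambda_i-\xi)\le C_K\sqrt N\,(n^2/N+1).\tag{10}$$
Since $\theta>0$, we have $n\to\infty$ and $N/n^2=O(\log(N/n))$. So (10) implies
$$\bar s_n/\ell_n=O\big((n/N)^{1/3}\log(N/n)\big).$$
For each fixed $\delta$, Proposition 1 bounds the probability of this by
$$\exp\Big(-\Big(\tfrac{(1-\delta)^2}6-o(1)\Big)n^2\log\tfrac Nn\Big).$$
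Use (4), and let $\delta\to0$ and $K\to\infty$.

**Case $0<\alpha<1$.** The semicircle density is at most $1/\pi$, so $\mu_{\rm sc}([2\sqrt{1-\alpha},2])\le2\alpha/\pi<\alpha$. Choose $x<2\sqrt{1-\alpha}$ with $\mu_{\rm sc}([x,2])<\alpha$. Apply (F2) to $G$ and to the $m\times m$ GOE matrix $G|_Y$. Outside an event of probability $e^{-cN^2}$, we get $\lambda_n(G)\le x\sqrt N\le\lambda_1(G|_Y)$.

**Case $\alpha=1$.** By (F2), $\lambda_n(G)\le-\sqrt N$ outside an event of probability $e^{-cN^2}$. Then $\mathcal L$ forces $\operatorname{tr}G|_Y\le-m\sqrt N$. This has probability at most $e^{-mN/4}$, and $m\to\infty$. ∎

### B.3 The lower bound in Proposition 2

We prove more, for use in Appendix C. Let $D=|\det(A/\sqrt N)|$. Given $\varepsilon_N\to0$, call $(G,\xi)$ *good* if $A$ is minimax and
$$\lambda_1-\lambda_n\le\frac n{\sqrt N},\qquad \|A\|\le5\sqrt N,\qquad \Big|\frac\xi{\sqrt N}-2\Big|\le\varepsilon_N,\qquad \Big|\frac{\log D}N-\frac12\Big|\le\varepsilon_N.$$

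**Lemma 2.** If $\theta<\infty$, then $\mathbb P(\mathcal L)\ge e^{-\theta N-o(N)}$. Moreover, for a suitable sequence $\varepsilon_N\to0$,
$$\mathbb P(\text{good})\ge\exp\Big(-\Big(\theta+\frac{2(d-1)}d\Big)N-o(N)\Big).$$

*Proof.* Let $\bar\lambda=\frac1n\sum_{i\le n}\lambda_i$. Let $\mathcal T$ be the set of spectra that satisfy (F3) and
$$\bar\lambda-\lambda_{n+1}\ge c\ell_n,\qquad \sum_{j>n}\frac1{\bar\lambda-\lambda_j}\le10\sqrt N.\tag{11}$$
For small $c$, the first inequality has probability at least $0.9$. This follows from $\bar\lambda-\lambda_{n+1}\ge\bar s_{n+1}$ and Proposition 1 with $k=n+1$, $\delta=1/3$.

Identity (5) holds for every $s$, and also for $k=1$. With convexity, it bounds the mean of the sum in (11) by $\mathbb E\bar\lambda/2\le\sqrt N$. Markov's inequality now gives $\mathbb P(\mathcal T)\ge1/2$ for large $N$. On $\mathcal T$, both $\lambda_1-\lambda_n$ and $|\bar\lambda-2\sqrt N|$ are at most $N^{o(1)}\ell_n$.

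*Eigenvalues.* Put $w=n/(500\sqrt N)$. For $i\le n$, replace $\lambda_i$ by $\bar\lambda+t(\lambda_i-\bar\lambda)$. Here $t=(n/N)^{1/3}N^{-o(1)}$ is deterministic and chosen so that the new width is at most $w$ on $\mathcal T$.

This linear map has Jacobian $t^{n-1}$ and multiplies the Vandermonde factor of the top $n$ eigenvalues by $t^{n(n-1)/2}$. It does not decrease $\sum_{i\le n}V(\lambda_i)$, because $V$ (defined with $k=n$) is concave. By (4), the image $\mathcal T'$ therefore satisfies
$$\mathbb P(\mathcal T')\ge\tfrac12t^{n(n+1)/2}=e^{-\theta N-o(N)}.$$
The map fixes $\bar\lambda$ and the lower eigenvalues, so (11) still holds on $\mathcal T'$.

*The shift.* Given a spectrum in $\mathcal T'$, require $\xi\in[\bar\lambda-3w,\bar\lambda-2w]$. This has probability $\exp(-\frac{2(d-1)}dN-o(N))$. In the eigenbasis, $A=\operatorname{diag}(\Lambda_+,-\Lambda_-)$ with $wI\preceq\Lambda_+\preceq4wI$. Since $w=o(\ell_n)$, we have $\xi-\lambda_j\ge\frac12(\bar\lambda-\lambda_j)$ for $j>n$. Hence
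$$\operatorname{tr}\Lambda_-^{-1}\le20\sqrt N,\qquad n\|\Lambda_-^{-1}\|=o(\sqrt N).$$
Every eigenvalue of $A/\sqrt N$ has modulus in $[1/(500N),5]$, so the first $N^{0.9}$ of them contribute $o(N)$ to $\log D$. By (F3), the others have modulus $(1+o(1))(2-\gamma_j)$, uniformly in $j$. Then (F2) gives $\log D=N/2+o(N)$. All four inequalities in the definition of good now hold.

*Eigenvectors.* In the eigenbasis, $X$ is distributed as the column span of a standard Gaussian $N\times n$ matrix. Denote its upper $n\times n$ block by $Z_+$ and its lower block by $Z_-$. By Lemma 1(ii), $A$ is minimax if
$$Z_+^\top\Lambda_+^{-1}Z_+\succ Z_-^\top\Lambda_-^{-1}Z_-.$$
By (F1), $\mathbb E\|\Lambda_-^{-1/2}Z_-\|\le5N^{1/4}$. So the right side is at most $100\sqrt N\,I$ with probability at least $1/2$.

Independently, $\|Z_+-5\sqrt nI\|\le4\sqrt n$ with probability at least $\frac12e^{-25n^2/2}$. Indeed, $\mathbb P(\|Z_+\|\le4\sqrt n)\ge\frac12$, and translating a symmetric set by $h$ multiplies its Gaussian measure by at least $e^{-\|h\|^2/2}$. On this event the left side is at least $\frac n{4w}I=125\sqrt N\,I$.

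The eigenvectors thus cost a factor $e^{-O(n^2)}=e^{-o(N)}$, which proves both bounds. ∎

## Appendix C: Proof of Theorem 1

### C.1 The first moment

Let $\mathcal B_\sigma$ be a Borel condition on $(G,\xi)$. By Kac–Rice and (2), the expected number of stationary points satisfying it is
$$\Xi_N\cdot\operatorname*{avg}_{\sigma\in U}\mathbb E[D\,\mathbf 1_{\mathcal B_\sigma}],\qquad \Xi_N=\operatorname{vol}(U)\Big(\frac{(d-1)N}{2\pi}\Big)^{N/2}=(e(d-1))^{N/2}e^{o(N)}.\tag{12}$$
The gradient has a bounded density, so $F$ is almost surely Morse (Azaïs and Wschebor, 2009, Ch. 6). By (12), almost surely no stationary point has singular $\mathbf H_{\mathbf{yy}}$. This justifies using (1).

**Lemma 3.** Let $p=\sup_\sigma\mathbb P(\mathcal B_\sigma)$.

(i) The expected number of stationary points satisfying $\mathcal B_\sigma$ is at most $e^{CN}\sqrt p$, with $C=C(d)$.

(ii) Suppose that $n=o(N)$ and that $\mathcal B_\sigma$ depends only on $G$. For each $K$ and large $N$, the expected number of local minimax points satisfying $\mathcal B_\sigma$ is at most $e^{\Sigma_dN+o(N)}p+e^{-KN}$.

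*Proof.* (i) Use Cauchy–Schwarz and $\mathbb ED^2\le\mathbb E(\|A\|/\sqrt N)^{2N}\le e^{CN}$, which follows from the Gaussian tails of $\|G\|$ and $\xi$.

(ii) Fix $\varepsilon>0$. By (i), (F1) and (F2), at an additive cost $e^{-KN}$ we may assume that $\|G\|\le C_K\sqrt N$ and that the spectral measure lies in any prescribed neighbourhood of $\mu_{\rm sc}$. If $A$ is minimax, then $\lambda_{n+1}<\xi<\lambda_n$, so $\xi/\sqrt N\in[2-\varepsilon,C_K]$. Truncating the logarithm near zero and using (F2) gives $D\le e^{\xi^2/4-N/2+\varepsilon N}$. Now $\xi$ is independent of $G$, and
$$\mathbb E\big[e^{\xi^2/4};\ \xi\ge(2-\varepsilon)\sqrt N\big]\le C\exp\Big(-\frac{d-2}{4d}(2-\varepsilon)^2N\Big).$$
Insert this in (12) and let $\varepsilon\to0$. ∎

*Proof of Theorem 1(a).* Take $\mathcal B_\sigma=\mathcal L$. The upper bounds follow from Proposition 2, using Lemma 3(i) if $\theta=\infty$ and Lemma 3(ii) otherwise.

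For $\theta<\infty$, let $M'\le M$ count the good stationary points, and put $\chi=D\,\mathbf 1_{\rm good}$. By orthogonal invariance $\mathbb E\chi$ does not depend on $\sigma$. Lemma 2 gives
$$\sup\chi\le e^{N/2+o(N)},\qquad \mathbb E\chi\ge\exp\Big(\Big(\frac12-\frac{2(d-1)}d-\theta\Big)N-o(N)\Big).\tag{13}$$
Hence $\mathbb EM'=\Xi_N\mathbb E\chi\ge e^{(\Sigma_d-\theta)N-o(N)}$. ∎

### C.2 An inequality for the two-point function

For $|r|<1$ define
$$q(r)=\frac{r^d-r^{2d-2}}{1-r^{2d-2}+(d-1)r^{d-2}(1-r^2)},\qquad \psi(r)=\frac12\log\frac{1-r^2}{1-r^{2d-2}}+\frac{4(d-1)}d\,q(r).$$

**Lemma 4.** If $d\ge9$ and $0<r<1$, then $\displaystyle\psi(r)\le-\Sigma_d\,\frac{2r^{d-2}}{1+r^{d-2}}$.

*Proof.* Put $k=d-1$, $r=e^{-t}$, $a=\sinh kt$, $b=k\sinh t$ and $L=\log\frac{1-r^{2k}}{1-r^2}$. Then $q=\frac{r-r^k}{2(a+b)}$. Using $a'=k(a+r^k)$, $b'=b+kr$ and $k(r^2-r^{2k})=2kr^ka-2rb$, we find
$$\frac{dL}{dt}=-\frac{k(ra-r^kb)}{ab},\qquad \frac{dq}{dt}=-\frac{(k+1)(ra-r^kb)}{2(a+b)^2}.$$
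Therefore
$$\frac{d\psi}{dL}=-\frac12\Big(\frac{a-b}{a+b}\Big)^2.$$
As $t$ decreases from $\infty$ to $0$, $L$ increases from $0$ to $\log k$, and $a/b$ decreases to $1$. So $\psi$ is convex in $L$. Its endpoint values are $0$ and $-\Sigma_d$, which gives $\psi\le-\Sigma_dL/\log k$.

The function $\beta(x)=x/(e^x-1)$ is convex and decreasing. By Jensen's inequality and $\log k\ge\log8>2$,
$$\frac L{\log k}=\int_1^k\beta(2st)\,\frac{ds}{s\log k}\ \ge\ \beta\Big(\frac{2(k-1)t}{\log k}\Big)\ \ge\ \beta((k-1)t).$$
Finally $\beta(x)\ge2/(e^x+1)$, because $x/2\ge\tanh(x/2)$. ∎

### C.3 The second moment

Let $d\ge9$ and $\theta<\Sigma_d$. We show that
$$\mathbb E[M'(M'-1)]\le(1+o(1))(\mathbb EM')^2.\tag{14}$$
Since $\mathbb EM'\to\infty$, Chebyshev's inequality then gives $M'/\mathbb EM'\to1$ in probability. Together with part (a) and Markov's inequality, this proves Theorem 1(b).

**The field at two points.** Take distinct $\sigma,\sigma'\in U$ at angle $\omega\in(0,\pi)$, and put $r=\cos\omega$. Let $\Pi$ be the plane they span. Extend $F$ homogeneously, and for $a\in\Pi$ and $v\perp\Pi$ expand
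$$F(a+v)=F_0(a)+\langle F_1(a),v\rangle+\tfrac12\langle v,F_2(a)v\rangle+\cdots.$$
Along the great circle in $\Pi$, the function $F_0$, the entries of $F_1$ and the upper-triangular entries of $F_2$ are independent stationary Gaussian processes. Their correlation functions are $\cos^d$, $\cos^{d-1}$ and $\cos^{d-2}$, respectively. With dots for derivatives along the circle,
$$\nabla F=(\dot F_0,F_1),\qquad \operatorname{Hess}F=\begin{pmatrix}\ddot F_0&\dot F_1^\top\\ \dot F_1&F_2-dF_0I\end{pmatrix}.\tag{15}$$
The two values of $\dot F_0$ have correlation $\kappa=r^d-(d-1)r^{d-2}(1-r^2)$. As a function of $\omega$, this is a convex combination of cosines that includes the frequencies $d$ and $d-2$. Hence $1-\kappa^2\ge c\sin^2\omega$.

Write $\mathbb E_0$ and $\mathbb P_0$ for conditioning on both gradients being zero. The Kac–Rice formula for pairs says that $\mathbb E[M'(M'-1)]/(\mathbb EM')^2$ is the average over $U\times U$ of
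$$\Gamma=(1-r^{2d-2})^{-(N-1)/2}(1-\kappa^2)^{-1/2}\,\frac{\mathbb E_0[\chi_\sigma\chi_{\sigma'}]}{(\mathbb E\chi)^2}.\tag{16}$$
The prefactor is $(2\pi d)^N$ times the joint density of the gradients at zero. Under this average, $\omega$ has density at most $C\sqrt N\sin^{N-1}\omega$. We split into three ranges, using a small constant $r_0>0$.

**Range 1: $|r|\le r_0$.** By (15), the derivatives of $F$ up to order two split into independent blocks of three types: $(F_0,\dot F_0,\ddot F_0)$, $(F_{1,i},\dot F_{1,i})$ and $F_{2,ij}$. Each block has a nondegenerate covariance that does not depend on $N$. Its cross-covariance between the two points is $O(|r|^{d-4})$. So all canonical correlations between the two points are at most $\rho=C|r|^5\le\frac12$.

The joint covariance therefore dominates $1-\rho$ times its value under independence. It follows that, given both values and both Hessians, the pair of gradients has covariance at least $(1-\rho)dI$. Its conditional density is thus at most $(2\pi d(1-\rho))^{-N}$. By Bayes' rule, (F6) and (13),
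$$\Gamma\le(1-\rho)^{-N}\frac{\mathbb E[\chi_\sigma\chi_{\sigma'}]}{(\mathbb E\chi)^2}\le(1-\rho)^{-N}\Big(\frac{\sup\chi}{\mathbb E\chi}\Big)^{2\rho}\le e^{CN|r|^5}.$$
For small $r_0$, this range contributes at most
$$1+C\sqrt N\int_{\mathbb R} N|r|^5e^{-Nr^2/4}\,dr=1+o(1).$$

**Range 2: $|r|>r_0$ and $\sin\omega\ge e^{-N^2}$.** If both points are good, then two events occur. One concerns $F_0$ and the other $F_2$, so they are independent under $\mathbb P_0$.

The first is $F(\sigma)+F(\sigma')\ge2u$, where $u=(2-\varepsilon_N)\sqrt{(d-1)N/d}$. This sum is correlated with the gradients only through $\dot F_0(\sigma')-\dot F_0(\sigma)$. Its conditional variance is therefore
$$2\Big(1+r^d-\frac{d\,r^{2d-2}(1-r^2)}{1-\kappa}\Big)=\frac2{1-q(r)}.$$
We have $q(r)\le q(|r|)$. For even $d$ these are equal. For odd $d$ and $r<0$, the numerator of $q(r)$ is negative and its denominator is positive by the AM–GM inequality. Also $0\le q(|r|)\le1$. So the first event has probability at most
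$$\exp\Big(-\frac{4(d-1)}d\big(1-q(|r|)\big)N+o(N)\Big),$$
uniformly in $r$.

For the second event, note that the compression of $G$ to $\Pi^\perp$ is $F_2/\sqrt{d(d-1)}$. By interlacing, at each of the two points its top $n-1$ eigenvalues lie in a window of width $n/\sqrt N$. For one GOE matrix of size $N-1$, this has probability at most $e^{-\theta N+o(N)}$, by Proposition 1 and (4); the bound is trivial if $\theta=0$. The two compressions have canonical correlation $\rho=|r|^{d-2}$. By (F6), the second event has probability at most
$$\exp\Big(-\frac{2\theta}{1+\rho}N+o(N)\Big).$$

Insert both estimates and (13) into (16), and apply Lemma 4:
$$\Gamma\sin^{N-1}\omega\le\frac{e^{o(N)}}{\sin\omega}\exp\Big(N\Big[\psi(|r|)+\frac{2\theta\rho}{1+\rho}\Big]\Big)\le\frac{e^{o(N)}}{\sin\omega}\exp\big(-N(\Sigma_d-\theta)r_0^{d-2}\big).$$
The integral of $1/\sin\omega$ over this range is $O(N^2)$, so the contribution is $o(1)$.

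**Range 3: $\sin\omega<e^{-N^2}$.** Under $\mathbb P_0$, the process $(\dot F_0,F_1)$ vanishes at $\sigma$ and at $\pm\sigma'$, by parity. One of $\pm\sigma'$ is within $O(\sin\omega)$ of $\sigma$. Subtracting a difference quotient shows that each entry of $(\ddot F_0,\dot F_1)(\sigma)$ has conditional variance $O(\sin^2\omega)$. So the first column of the Hessian at $\sigma$ has conditional mean norm at most $C\sqrt N\sin\omega$.

At a good point the other columns have norm $O(\sqrt N)$. Hadamard's inequality gives $\mathbb E_0[\chi_\sigma\chi_{\sigma'}]\le e^{CN}\sin\omega$. Hence $\Gamma\sin^{N-1}\omega\le e^{CN}$, and this range contributes at most $e^{CN-N^2}$.

Adding the three ranges proves (14). ∎

## Appendix D: Proofs for Sections 4.1 and 4.2

### D.1 Proof of Theorem 2

By (4), $n^2=o(N)$.

**Part (a).** Let $j=\lfloor\Sigma_d\rfloor+1$. We may assume $n\ge j$. Let $G'$ be the compression of $G$ to $D\pi(\mathbb R^n\times\{0\})$, which is an $n\times n$ GOE matrix. If $\mathbf H_{\mathbf{xx}}$ has $j$ nonnegative eigenvalues at a local minimax point, then $\lambda_j(G')\ge\xi>\lambda_{n+1}(G)$.

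By (F2), outside an event of probability $e^{-cN^2}$, the inequality $\lambda_j(G')>\lambda_{n+1}(G)$ forces $\|G'\|_F^2\ge j(2-\varepsilon)^2N$. The variable $\frac12\|G'\|_F^2$ is chi-squared with $o(N)$ degrees of freedom. So that inequality has probability at most $e^{-jN+o(N)}$. By Lemma 3(ii), the expected number of such points tends to zero. A nondegenerate local Nash equilibrium satisfies (1), so the last assertion follows.

**Part (b).** By Lemma 3(i), we may fix $K=K(d)$ so that, with high probability, no stationary point satisfies any of finitely many given conditions of probability $O(e^{-KN})$. We discard three such conditions. Write $h_j=\lambda_j-\xi$.

First discard the failure of (9). By (10), each local minimax point then has $\sum_{i\le n}h_i\le C_1\sqrt N$. Set
$$a=8C_1\sqrt N/n,\qquad \mathcal J=\{j:h_j\le a/2\}.$$
At most $n/4$ indices lie outside $\mathcal J$.

Second, shifting the top $n$ eigenvalues up by $a/2$ preserves order and volume. So the corresponding ratio of densities has mean at most one. By Markov's inequality we may assume
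$$\sum_{i\le n<j}\log\Big(1+\frac{a/2}{\lambda_i-\lambda_j}\Big)\le\frac a4\sum_{i\le n}\lambda_i+\frac{na^2}{16}+KN\le CN.$$
For $i\in\mathcal J$, the summand is at least $\frac{a/2}{a-h_j}$. Hence $\sum_{j>n}(a-h_j)^{-1}\le C\sqrt N$. The remaining indices in $\mathcal J$ add at most $2n/a=o(\sqrt N)$ to this sum.

Third, define
$$\Psi^2=\sum_{j\in\mathcal J}\frac{\|P_Xv_j\|^2}{a-h_j}.$$
Given $\xi$ and the eigenvalues, $\Psi^2$ has mean $\frac nN\sum_{j\in\mathcal J}(a-h_j)^{-1}$, and $\Psi$ is $\sqrt{2/a}$-Lipschitz in the eigenvectors. By (F4), we may assume $\Psi^2\le Cn/\sqrt N$ at every local minimax point.

Now fix such a point and any $\tau>0$. Restrict the form
$$B=A-aI+(1+\tau)aP_X$$
to the span of $\{v_j:j\in\mathcal J\}$, and conjugate by $(aI-A)^{-1/2}$. The result is $-I$ plus a positive semidefinite matrix of trace $(1+\tau)a\Psi^2$. Therefore
$$B\text{ has at most }\ n/4+C(1+\tau)\ \text{ positive eigenvalues.}\tag{17}$$

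Suppose the GDA Jacobian has no real eigenvalue above one. Equivalently,
$$T_\mu=\nabla^2f+\mu\operatorname{diag}(I,-I/\tau)$$
is invertible for all $\mu>0$. Its inertia is then constant in $\mu$. Letting $\mu\to\infty$ shows that it has $n$ positive eigenvalues.

We have $\nabla^2f=\sqrt{d(d-1)}\,D\pi^\top A\,D\pi$ and
$$D\pi^\top D\pi=\frac{I}{1+\|\mathbf z\|^2}-\frac{\mathbf z\mathbf z^\top}{(1+\|\mathbf z\|^2)^2}.$$
Consider the subspace $\{(u,v):u\perp\mathbf x,\ v\perp\mathbf y\}$, of codimension at most two. On it, $D\pi$ is a multiple of an isometry, and it sends $(u,0)$ into $X$ and $(0,v)$ into $Y$. For a suitable $\mu>0$, the restriction of $T_\mu$ to this subspace is thus congruent to a restriction of $A+\tau aP_X-aP_Y=B$. So $B$ has at least $n-2$ positive eigenvalues. This contradicts (17) when $1+\tau\le cn$ and $c$ is small.

For the variants mentioned after the theorem, let $1+\epsilon>1$ be the eigenvalue just found. Along its eigenvector, extragradient multiplies by $1+\epsilon+\epsilon^2$. Optimistic GDA and GDA with momentum $\gamma$ have characteristic polynomials $x^2-(1+2\epsilon)x+\epsilon$ and $x^2-(1+\gamma+\epsilon)x+\gamma$. Both are negative at $x=1$, so both have a root above one.

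**Part (c).** Put $b=1/\|\mathbf H_{\mathbf{yy}}^{-1}\|$ and $\tau=\|\mathbf H_{\mathbf{xx}}\|/b$, which is almost surely positive. For $\mu>0$ and $s=\mu/\tau$,
$$(sI-\mathbf H_{\mathbf{yy}})^{-1}\succeq\frac b{b+s}(-\mathbf H_{\mathbf{yy}})^{-1}.$$
So the Schur complement of $T_\mu$ is at least
$$\mu I+\frac s{b+s}\mathbf H_{\mathbf{xx}}+\frac b{b+s}\mathbf S\succ0.$$
Thus $T_\mu$ is invertible for every $\mu>0$, and part (b) forces $1+\tau>cn$. ∎

### D.2 Proof of Proposition 3

In both models, the gradient is a constant multiple of a standard Gaussian vector and is independent of the Hessian. The Hessian is distributed as a constant multiple of $G-\xi I$, where $\xi$ is an independent Gaussian variable of constant variance (Auffinger and Ben Arous, 2013; Fyodorov, 2004). The domain has volume at most $(C/N)^{N/2}$. So Lemma 3(i) holds with a new constant, and $\mathbb EM\le e^{CN}\sqrt{\mathbb P(\mathcal L)}$. By Proposition 2, this tends to zero when $\theta>2C$. ∎
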